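\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Gap-free many-body error bounds for the positive ground state of discrete Gross-Pitaevskii equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The positive solution of a discrete Gross-Pitaevskii equation is meant to describe $N$ bosons on $n$ grid points with an on-site repulsion $U$. We bound the error of this description, assuming only that the linear part is symmetric and irreducible with nonpositive off-diagonal entries. The exact $N$-particle ground state energy, minus the Gross-Pitaevskii energy and its Bogoliubov correction, lies between $-Un/8$ and $Un(15+3\log(1+\frac{N}{2n}))$. The positive eigenvector predicts the mean occupation numbers with a mean square error of at most $61+12\log(1+\frac{N}{2n})$ per grid point. These bounds do not depend on the potential, the graph or any spectral gap. They are informative when there are many particles per grid point. The constant $1/8$ is optimal, and the upper energy bound has the optimal order up to the logarithm. We also obtain a computable enclosure of the many-body energy from an inexact positive eigenvector.

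\medskip\noindent
\textbf{Keywords} Gross-Pitaevskii equations $\cdot$ Nonlinear eigenvalue $\cdot$ Ground state $\cdot$ Bose-Hubbard model $\cdot$ Stable polynomial $\cdot$ Riccati equation

\noindent
\textbf{Mathematics Subject Classification} 65H17 $\cdot$ 81V70 $\cdot$ 15A24
\end{abstract}

\section{Introduction}
Ground states of non-rotating Bose-Einstein condensates are usually computed from the stationary Gross-Pitaevskii equation (GPE)
\[
-\Delta u+V(x)u+\beta|u|^2u=\lambda u,\qquad \int|u|^2dx=1 .
\]
Finite differences on $n\ge2$ grid points, with the mesh size absorbed into $\beta$, give the nonlinear eigenvalue problem (NEPv)
\begin{equation}\label{NEPv}
\mathcal A(u)u=\lambda u,\quad u^Tu=1,\qquad \mathcal A(u)=B+\beta\diag(u^{[2]}),
\end{equation}
where $u^{[2]}$ is the vector with entries $u_j^2$. We assume throughout that $\beta>0$ and that \emph{$B$ is real symmetric and irreducible, with nonpositive off-diagonal entries}. Then \eqref{NEPv} has a unique positive solution $u$, which minimizes $E(u)=u^TBu+\frac\beta2\sum_ju_j^4$ on the unit sphere; see \cite{CKMS,HY} and the references there.

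Problem \eqref{NEPv} is the mean-field approximation of a linear eigenvalue problem. The Hamiltonian of $N\ge1$ bosons on the same grid is the Bose-Hubbard operator
\begin{equation}\label{BH}
H_N=\sum_{i,j}B_{ij}a_i^\dagger a_j+\frac U2\sum_ja_j^\dagger a_j^\dagger a_ja_j,\qquad U=\frac\beta N .
\end{equation}
The quantities of physical interest are its smallest eigenvalue $E_N$ and the mean occupation numbers $\nu_j=\langle a_j^\dagger a_j\rangle$ in its ground state. Since $H_N$ has order $\binom{N+n-1}{N}$, one computes $u$ instead.

Many methods are available for this. Choi et al.\ \cite{CKMS} proved monotone convergence of Newton's method for fixed $\lambda$. Huang and Yang \cite{HY} combined it with bisection, and also adapted the Newton-Noda iteration of Liu \cite{Liu}. A recent globally convergent method is given in \cite{LZZ}. The analysis in \cite{HY} rests on the fact that
\[
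K=\mathcal A(u)-\lambda I\qquad\text{and}\qquad J=K+2\beta\diag(u^{[2]})
\]
are $M$-matrices, $J$ being the Newton matrix. The same two matrices determine Bogoliubov's approximation \cite{Bog} of $E_N$, which we write as
\begin{equation}\label{EB}
E_{\rm B}=NE(u)-\frac\beta2+Un\sigma,\qquad
\sigma=\frac1{2Un}\tr\big[(J^{1/2}KJ^{1/2})^{1/2}-K\big].
\end{equation}
We ask how close $E_{\rm B}$ and $Nu^{[2]}$ are to $E_N$ and $\nu$.

In the continuum, the GPE was derived by Lieb et al.\ \cite{LSY}. For a trapped mean-field gas, Grech and Seiringer \cite{GS} proved the analogue of \eqref{EB} with an error $O(N^{-1/2})$. Their constant depends on the interaction and on the spectral gap of the operator corresponding to $K$. More general models are treated in \cite{LNSS}, and expansions to all orders in $1/N$ are given in \cite{BPS}. These results concern a fixed trap, in which almost all particles occupy one mode. They give no uniform control when the gap closes, as happens in large volumes and in potentials with several wells. Second-order results without a uniform gap are known for translation invariant gases \cite{GiS,DN,FS} and for a symmetric double well \cite{ORS}. For \eqref{BH}, recent work determines the leading order of the energy at low density \cite{MNW} and at large coordination number \cite{FPP}. Mora and Castin \cite{MC} argued by a formal expansion that Bogoliubov's energy remains correct on a grid with many particles per cell, even without a true condensate. The approximation is also used for disordered lattices \cite{GM}.

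We prove that the sign structure of $B$ alone is sufficient. Put $\ell(\sigma)=15+3\log(1+\sigma)$. For all $B$ and $\beta$ as above and all $N$,
\begin{equation}\label{main}
-\frac18\,Un\le E_N-E_{\rm B}\le\ell(\sigma)\,Un,\qquad
\frac1n\sum_j(\nu_j-Nu_j^2)^2\le4\ell(\sigma)+1,
\end{equation}
and $0\le\sigma\le N/(2n)$. Thus the error is negligible against the term $Un\sigma$ along every sequence of problems with $\sigma\to\infty$, whatever happens to the volume, the potential and the gap. To our knowledge, no bound with this uniformity was known. The result concerns the grid model \eqref{BH} and is useful for $N\gg n$. It does not cover the limit of vanishing mesh size at fixed $N$.

The proofs follow the principle behind the Collatz-Wielandt quotients used in the Noda iteration: evaluate the eigenvalue equation at a well chosen extremal point. We regard the many-body ground state as a polynomial. For the lower bound, the point maximizes its weighted modulus on a complex polydisc. For the upper bound, the point is real, and the absence of zeros in a product of half-planes controls the third and fourth derivatives of the logarithm. Neither argument uses condensation.

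Section \ref{sec:pre} introduces the polynomial form of \eqref{BH} and a Riccati equation. Sections \ref{sec:lower} and \ref{sec:upper} prove \eqref{main}. Section \ref{sec:alg} treats inexact solutions of \eqref{NEPv}. Section \ref{sec:ex} gives examples, including those that show sharpness, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the 2-norm, $e_j$ for the unit vectors and $\one$ for the vector of ones. For vectors and matrices $\ge$ is entrywise, while $\succeq$ is the positive semidefinite order. Double sums run over ordered pairs.

Replacing $(B,\beta)$ by $(B/U,\beta/U)$ divides all energies by $U$ and leaves $u$, $\sigma$ and $\nu$ unchanged. \emph{In all lemmas and proofs we therefore take $U=1$, that is, $\beta=N$.} Set
\[
\alpha=\sqrt N\,u,\qquad\rho=\alpha^{[2]},\qquad R=\diag(\rho).
\]
Then $J=K+2R$ and $K\alpha=0$. By the Perron-Frobenius theorem, $K\succeq0$.

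We identify the $N$-particle space with the space $\mathcal P_N$ of homogeneous polynomials of degree $N$ in $z_1,\dots,z_n$. The monomials $z^k/\sqrt{k!}$ are orthonormal, $a_j^\dagger=z_j$ and $a_j=\partial/\partial z_j$. In this basis $H_N$ is symmetric and irreducible with nonpositive off-diagonal entries. Hence $E_N$ is simple and has an eigenpolynomial $p$ whose coefficients are all positive. Let $D_j=z_j\partial/\partial z_j$. Since $\sum_jD_j=N$ on $\mathcal P_N$ and $N\lambda-\frac12\|\rho\|^2=NE(u)$, completing the square gives
\begin{equation}\label{square}
H_N=NE(u)-\frac N2+\widehat H,\qquad
\widehat H=\sum_{i,j}K_{ij}z_i\frac{\partial}{\partial z_j}+\frac12\sum_j(D_j-\rho_j)^2 .
\end{equation}
Let $\widehat E$ be the smallest eigenvalue of $\widehat H$. Then $E_N-E_{\rm B}=\widehat E-n\sigma$.

\begin{definition}[Stable polynomial \cite{BBL}]
A polynomial $q$ is stable if $q(z)\ne0$ whenever $\im z_j>0$ for all $j$.
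\end{definition}

By Hurwitz's theorem, a limit of stable polynomials in $\mathcal P_N$ is stable or zero. We also use the following form of the Helton-Vinnikov theorem.

\begin{lemma}[\cite{HV,LPR}]\label{lem:HV}
Let $Q(t_0,t_1,t_2)$ be a real homogeneous polynomial of degree $k$ with $Q(1,0,0)=1$. Suppose that $Q(\cdot,t_1,t_2)$ has only real zeros for all real $t_1,t_2$. Then $Q=\det(t_0I+t_1S+t_2T)$ for some real symmetric $k\times k$ matrices $S$ and $T$.
\end{lemma}

The number $\sigma$ enters through a Riccati equation. The monotone iteration in the next proof is the standard one for Riccati equations associated with $M$-matrices \cite{GL}.

\begin{lemma}\label{lem:ric}
Let $\Theta\ge0$ be diagonal and $K_\Theta=K+\Theta$. There is a unique symmetric $Y$ with $0\prec Y\preceq I$ and
\begin{equation}\label{ric}
K_\Theta Y+YK_\Theta=(I-Y)R(I-Y).
\end{equation}
It satisfies $Y\ge0$ and $Y\alpha\le\alpha$, and it depends continuously on $\Theta$. For $\Theta\succ0$, the dependence is smooth and $Y\prec I$. For $\Theta=0$,
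\begin{equation}\label{trace}
\tr\big(R(I-Y)\big)=2n\sigma .
\end{equation}
In particular, $0\le\sigma\le N/(2n)$.
\end{lemma}

\begin{proof}
The matrix $T=K_\Theta+R$ is positive definite with nonpositive off-diagonal entries, so $T^{-1}\ge0$ and $e^{-sT}\ge0$ for $s\ge0$. Let $Y_0=0$ and
\[
Y_{k+1}=\int_0^\infty e^{-sT}(R+Y_kRY_k)e^{-sT}ds,\qquad\text{so that}\qquad TY_{k+1}+Y_{k+1}T=R+Y_kRY_k .
\]
This sequence increases entrywise. Note that $T\alpha\ge R\alpha$. If $Y_k\alpha\le\alpha$, then
\[
TY_{k+1}\alpha\le R\alpha+(Y_k-Y_{k+1})R\alpha\le T\alpha,
\]
and so $Y_{k+1}\alpha\le\alpha$. Thus $Y_k$ converges to a symmetric solution $Y\ge0$ of \eqref{ric} with $Y\alpha\le\alpha$. The last inequality gives $Y\preceq I$, and the integral formula gives $Y\succ0$.

Now let $Y$ be any solution with $0\prec Y\preceq I$. Put $S=(I-Y)(I+Y)^{-1}\succeq0$ and $J_\Theta=K_\Theta+2R$. Multiplying \eqref{ric} on both sides by $I+S$ gives $SJ_\Theta S=K_\Theta$. Hence
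\[
J_\Theta^{1/2}SJ_\Theta^{1/2}=(J_\Theta^{1/2}K_\Theta J_\Theta^{1/2})^{1/2}.
\]
This proves uniqueness, continuity and the claims for $\Theta\succ0$. For $\Theta=0$ we have $2R=J-SJS$ and $I-Y=2S(I+S)^{-1}$. Therefore
\[
\tr\big(R(I-Y)\big)=\tr\big(J(S-S^3)(I+S)^{-1}\big)=\tr(JS)-\tr K=2n\sigma .\qedhere
\]
\end{proof}

\section{The lower bound for the many-body energy}\label{sec:lower}
We allow an additional potential $w$, which will be needed for the density and for inexact solutions.

\begin{lemma}\label{lem:lower}
For every $w\in\mathbb R^n$, every eigenvalue of $\widehat H+\sum_jw_j(D_j-\rho_j)$ is at least
\[
n\sigma-\frac12\sum_j\Big(|w_j|+\frac12\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $q$ be an eigenpolynomial with eigenvalue $\varepsilon$, and let $Y$ solve \eqref{ric} with $\Theta=0$. Choose $z$ to maximize
\[
|q(z)|\exp\big(-\tfrac12z^*Yz\big)\qquad\text{over}\qquad\{z\in\mathbb C^n:|z_j|\le\alpha_j\text{ for all }j\}.
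\]
Then $q(z)\ne0$, so $\log q$ has a holomorphic branch near $z$. Put
\[
y=\nabla\log q(z),\qquad g_j=z_j\overline{((I-Y)z)_j},\qquad s_j=\re g_j,\qquad\delta_j=\rho_j-|z_j|^2\ge0 .
\]
The first-order optimality conditions are
\[
y_j=\overline{(Yz)_j}+\tau_j\bar z_j,\qquad\tau_j\ge0,\qquad\tau_j\delta_j=0 .
\]
So $z_jy_j-\rho_j$ has real part $\mu_j=\tau_j|z_j|^2-\delta_j-s_j$ and imaginary part $-\im g_j$. Dividing the eigenvalue equation by $q(z)$ and taking real parts, we obtain
\begin{equation}\label{low1}
2\varepsilon=2\re(z^TKy)+\sum_j\big[\re D_j^2\log q+\mu_j^2-(\im g_j)^2+2w_j\mu_j\big].
\end{equation}

The rotation $z_j\mapsto e^{\mathrm i\phi}z_j$ stays in the polydisc. At $\phi=0$, the second derivative of $\log|q|$ is $-\re D_j^2\log q$, and that of $\frac12z^*Yz$ is $s_j-(1-Y_{jj})|z_j|^2$. By maximality,
\begin{equation}\label{low2}
\re D_j^2\log q\ge(1-Y_{jj})|z_j|^2-s_j\ge(1-Y_{jj})\rho_j-\delta_j-s_j .
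\end{equation}

If $\tau_j>0$, then $|z_j|=\alpha_j$. Since the off-diagonal entries of $K$ are nonpositive, this implies $\re(\bar z_j(Kz)_j)\ge\alpha_j(K\alpha)_j=0$. Together with \eqref{ric}, we get
\begin{equation}\label{low3}
2\re(z^TKy)\ge z^*(KY+YK)z=\sum_j\rho_j|((I-Y)z)_j|^2\ge\sum_j|g_j|^2 .
\end{equation}
Inserting \eqref{low2}, \eqref{low3} and \eqref{trace} into \eqref{low1} gives
\[
2\varepsilon\ge2n\sigma+\sum_j\big[-\delta_j-s_j+s_j^2+\mu_j^2+2w_j\mu_j\big].
\]
If $\delta_j=0$, the bracket is at least $-\frac14-w_j^2$. If $\delta_j>0$, then $\mu_j=-\delta_j-s_j$, and the bracket is at least $\mu_j^2+(2w_j+1)\mu_j\ge-(w_j+\frac12)^2$. In both cases it is at least $-(|w_j|+\frac12)^2$.
\end{proof}

The choice $w=0$ gives the first inequality of \eqref{main}.

\begin{theorem}\label{thm:lower}
Let $B$ be real symmetric and irreducible with nonpositive off-diagonal entries, and let $\beta>0$ and $N\ge1$. Then $E_N\ge E_{\rm B}-Un/8$.
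\end{theorem}

\section{The upper bound for the many-body energy}\label{sec:upper}
For $x\in\mathbb R^n$, define
\[
F(x)=\log p(\alpha_1e^{x_1},\dots,\alpha_ne^{x_n}),\qquad m=\nabla F,\qquad C=\nabla^2F,\qquad\partial_j=\partial/\partial x_j .
\]
Then $m>0$, and homogeneity gives $\one^Tm=N$ and $C\one=0$. The derivatives of $F$ are the cumulants of a probability distribution built from the wave function itself, rather than from its square. Such a distribution was used by Lieb \cite{Lieb}, who closed the resulting hierarchy of equations by an approximation. We close it by inequalities.

\subsection{Stability of the ground state}
The next lemma is proved by the usual method for stability preserving semigroups \cite{BBL,LV}. The step for one variable is Laguerre's theorem on polar derivatives.

\begin{lemma}\label{lem:stable}
The polynomial $p$ is stable.
\end{lemma}

\begin{proof}
Call a linear map on $\mathcal P_N$ a preserver if it maps stable polynomials to stable polynomials or to zero. Products and limits of preservers are preservers. Let $s\ge0$.

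The operator $\exp(-s\sum_{i,j}B_{ij}z_i\partial/\partial z_j)$ maps $q(z)$ to $q(e^{-sB}z)$. It is a preserver because $e^{-sB}$ is nonnegative and invertible. The scaling $e^{sD_j}$ is also a preserver.

Next let $k>N$, let $q$ be stable and let all $z_i$ lie in the upper half-plane. As a polynomial in $z_j$, $q$ has $N'\le N$ zeros $\zeta_l$, and $\im\zeta_l\le0$. The number
\[
z_j\,\frac{kq-D_jq}{q}=(k-N')z_j+\sum_{\zeta_l\ne0}\Big(\frac1{z_j}-\frac1{\zeta_l}\Big)^{-1}
\]
has positive imaginary part, so $I-D_j/k$ is a preserver. Hence so is
\[
e^{-sD_j^2/2}=\lim_{k\to\infty}\big(e^{D_j/k}(I-D_j/k)\big)^{\lfloor sk^2\rfloor}.
\]
By the Lie product formula, $e^{-sH_N}$ is a preserver. Finally, $e^{-s(H_N-E_N)}(z_1+\dots+z_n)^N$ converges to a positive multiple of $p$ as $s\to\infty$.
\end{proof}

\begin{lemma}\label{lem:cum}
For $v\in\mathbb R^n$, let $\Gamma_j(v)=\sum_k|C_{jk}|(v_j-v_k)^2$. At every $x$ and for every $j$:
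\begin{enumerate}[(1)]
\item $C_{jk}\le0$ and $|\partial_jC_{jk}|\le|C_{jk}|$ for $k\ne j$, and $\sum_{k\ne j}|C_{jk}|=C_{jj}\le m_j$;
\item $|v^T(\partial_jC)v|\le\Gamma_j(v)$;
\item $v^T(\partial_j^2C)v\ge-2\Gamma_j(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
After rescaling the variables, it suffices to treat $F(x)=\log q(e^{x_1},\dots,e^{x_n})$ at $x=0$, where $q$ is any homogeneous stable polynomial with nonnegative coefficients and $q(\one)=1$. Since $C\one=0$ identically, we may assume $v_j=0$.

By stability, Lemma \ref{lem:HV} applies to $q(t_0\one+t_1e_j+t_2v)$. After an orthogonal change of basis,
\[
f(s,t):=\log q\big(\one+(e^s-1)e_j+tv\big)=\log\det\big(I+(e^s-1)\diag(b)+tT\big)
\]
near $(0,0)$, with $T$ real symmetric. As $q(\one+t_1e_j)>0$ for $t_1>-1$, all $b_l$ lie in $[0,1]$. Differentiating $f(s,0)$ gives $m_j=\sum_lb_l$ and $C_{jj}=\sum_lb_l(1-b_l)\le m_j$.

Let $g_l(s)=(1+(e^s-1)b_l)^{-1}$, so that $g_l(0)=1$, $g_l'(0)=-b_l$ and $g_l''(0)=b_l(2b_l-1)$. With $m$ and $C$ evaluated at $x=se_j$, we have
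\begin{align*}
f_t(s,0)&=v^Tm=\sum_lT_{ll}\,g_l(s),\\
\psi(s):=f_{tt}(s,0)&=v^TCv-\sum_kv_k^2m_k=-\sum_{l,l'}T_{ll'}^2\,g_l(s)g_{l'}(s).
\end{align*}
If $v=e_k$, then $\det(I+tT)>0$ for $t>0$, so $T\succeq0$. The first identity then gives $C_{jk}=-\sum_lT_{ll}b_l$ and $\partial_jC_{jk}=\sum_lT_{ll}b_l(2b_l-1)$. This proves (1).

For general $v$, the second identity gives
\[
\psi'(0)=\sum_{l,l'}T_{ll'}^2(b_l+b_{l'})\ge0,\qquad
\psi''(0)=-\sum_{l,l'}T_{ll'}^2\big(2b_l^2+2b_{l'}^2+2b_lb_{l'}-b_l-b_{l'}\big)\ge-2\psi'(0).
\]
In terms of $C$, these are the inequalities with the upper signs in
\begin{equation}\label{pm}
\begin{gathered}
\Gamma_j(v)\pm v^T(\partial_jC)v\ge0,\\
v^T(\partial_j^2C)v\mp\sum_kv_k^2\,\partial_jC_{jk}\ge-2\big(\Gamma_j(v)\pm v^T(\partial_jC)v\big).
\end{gathered}
\end{equation}
The polynomial $(z_1\cdots z_n)^{\deg q}q(1/z_1,\dots,1/z_n)$ satisfies the same assumptions as $q$. Passing to it replaces $F(x)$ by $F(-x)$ plus a linear function. This reverses the third derivatives at $0$ and keeps the second and fourth. So \eqref{pm} also holds with the lower signs. Its first line is (2), and adding the two versions of its second line gives (3).
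\end{proof}

\subsection{The test matrix}
Let $L=R^{1/2}KR^{1/2}$ and $A=LR^{-1}$. Put $c_{ij}=-L_{ij}\ge0$ for $i\ne j$, and $c_{jj}=0$. Since $L\one=0$,
\begin{equation}\label{lap}
\one^TA=0,\qquad Le_j=\sum_ic_{ij}(e_j-e_i),\qquad2L=\sum_{i,j}c_{ij}(e_j-e_i)(e_j-e_i)^T .
\end{equation}
For $\eta\ge0$, let $\Theta=\diag(\theta)$ with $\theta_j=\eta^2/(\eta+2\rho_j)\le\eta$, and let $Y$ solve \eqref{ric}. Define
\[
X=R^{1/2}(I-Y)R^{1/2},\qquad M=A+\Theta+X,\qquad W=R^{-1/2}Y(I-Y^2)^{-1}R^{-1/2},
\]
the last for $\eta>0$ only. The shift $\Theta$ takes the place of a spectral gap. It keeps $W$ bounded and raises $\tr X$ by only $O(\eta n)$.

\begin{lemma}\label{lem:W}
For $\eta>0$ we have $W\succ0$, and the following hold.
\begin{enumerate}[(1)]
\item $M^TW+WM=I$ and $MX+XM^T=X^2+2L+2\Theta R$.
\item For $s\ge0$, the matrix $P_s=e^{-sM}$ is nonnegative with column sums at most $1$. It decays exponentially as $s\to\infty$.
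\item $0\le W_{jk}\le1/\eta$ and $0\le(WX)_{jj}\le\frac12$.
\item $W_{jk}\le W_{jj}+1/\rho_j$.
\item $\tr X\le2n\sigma+2n\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $W\succ0$ because $0\prec Y\prec I$.

(1) Note that $M=R^{1/2}[K_\Theta+(I-Y)R]R^{-1/2}$, and that $W^{-1}=R^{1/2}SR^{1/2}$ with $S=Y^{-1}-Y$. Multiply \eqref{ric} on both sides by $Y^{-1}$ and subtract \eqref{ric}. Since $Y^{-1}-I=S-(I-Y)$, the result is
\[
[K_\Theta+(I-Y)R]S+S[K_\Theta+R(I-Y)]=SRS .
\]
This says $MW^{-1}+W^{-1}M^T=W^{-2}$, which is the first identity. Multiplying \eqref{ric} on both sides by $R^{1/2}$ gives
\begin{equation}\label{ricX}
X^2+(A+\Theta)X+X(A+\Theta)^T=2L+2\Theta R,
\end{equation}
which is the second.

(2) The off-diagonal entries of $M$ are nonpositive because $Y\ge0$. Its column sums are positive because $\one^TA=0$, $\theta>0$ and $X\one=R^{1/2}(\alpha-Y\alpha)\ge0$.

(3) The power series in $Y$ shows $W\ge0$. The matrix $WX=R^{-1/2}Y(I+Y)^{-1}R^{1/2}$ has the same diagonal as $Y(I+Y)^{-1}$, whose eigenvalues lie in $[0,\frac12]$.

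To bound $W$, let $G=R^{-1/2}Y(I-Y)^{-1}R^{-1/2}\succeq W$. Multiplying \eqref{ric} on both sides by $(I-Y)^{-1}$ and then by $R^{-1/2}$ gives
\[
(A+\Theta)^TG+G(A+\Theta)+2G(L+\Theta R)G=I .
\]
The diagonal matrix $Z=\eta I-\Theta$ satisfies $Z^2\preceq2\Theta R$. Hence
\[
GZ+ZG\preceq2G\Theta RG+Z(2\Theta R)^{-1}Z\preceq2G\Theta RG+I .
\]
Adding the last two relations, we get $(A+\eta I)^TG+G(A+\eta I)\preceq2I$. The matrix $e^{-sA}$ is column stochastic, so
\[
W_{jj}\le G_{jj}\le2\int_0^\infty e^{-2\eta s}\|e^{-sA}e_j\|^2ds\le\frac1\eta .
\]
Since $W\succ0$, the same bound holds for all entries.

(4) The matrix $\Pi=R^{-1/2}YR^{1/2}$ is nonnegative with row sums at most $1$, and $WR=\Pi+\Pi^3+\cdots$. Thus $\rho_jW_{kj}$ is the expected number of visits to $j$ at odd times for the killed Markov chain $\Pi$ started at $k$. Condition on the time of the first visit to $j$. According to its parity, the conditional expectation is
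\[
\sum_{l\text{ odd}}(\Pi^l)_{jj}=\rho_jW_{jj}\qquad\text{or}\qquad
\sum_{l\ge0\text{ even}}(\Pi^l)_{jj}=\rho_jW_{jj}+\big((I+Y)^{-1}\big)_{jj}.
\]
Both are at most $\rho_jW_{jj}+1$.

(5) Differentiating \eqref{ricX} in $\eta$ gives $M\dot X+\dot XM^T=\dot\Theta(R-X)+(R-X)\dot\Theta$. Multiply by $W$, take the trace and use (1). Since $0\le\rho_j\dot\theta_j\le\eta$,
\[
\tr\dot X=2\sum_j\dot\theta_j\big(Y^2(I-Y^2)^{-1}\big)_{jj}\le2\sum_j\dot\theta_j\rho_jW_{jj}\le2n .
\]
By Lemma \ref{lem:ric}, $\tr X$ tends to $2n\sigma$ as $\eta\to0$.
\end{proof}

From now on we fix $\eta=3$.

\begin{lemma}\label{lem:omega}
Let $\pi_1,\dots,\pi_n$ be any probability vectors, and let $\omega_{ij}=(e_j-e_i)^TW\pi_j$. Then $|\omega_{ij}|\le\frac13$ and
\[
\sum_{i,j}c_{ij}\omega_{ij}^2\le n\log\big(5+\tfrac43\sigma\big).
\]
\end{lemma}

\begin{proof}
The entries of $W\pi_j$ lie in $[0,\frac13]$, which gives the first bound. By Lemma \ref{lem:W}(1) and (2), $W=\int_0^\infty P_s^TP_s\,ds$. Let $s_0=1/(4\sigma+12)$. The Cauchy-Schwarz inequality gives
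\[
\omega_{ij}^2\le\int_0^\infty(s+s_0)\|P_s(e_j-e_i)\|^2ds\cdot\int_0^\infty\frac{\|P_s\pi_j\|^2}{s+s_0}\,ds .
\]
The function $\|P_s\pi_j\|^2$ is at most $1$ and has integral $\pi_j^TW\pi_j\le\frac13$. Since $1/(s+s_0)$ is decreasing, the second factor is at most $\int_0^{1/3}(s+s_0)^{-1}ds=\log(5+\frac43\sigma)$.

For the first factor, let $\varphi(s)=\tr(P_sXP_s^T)$. By Lemma \ref{lem:W}(1) and \eqref{lap},
\[
-\varphi'(s)\ge2\tr(P_sLP_s^T)=\sum_{i,j}c_{ij}\|P_s(e_j-e_i)\|^2 .
\]
Integration by parts and Lemma \ref{lem:W}(3) and (5) give
\[
-\int_0^\infty(s+s_0)\varphi'(s)\,ds=s_0\tr X+\tr(WX)\le\frac n2+\frac n2 .\qedhere
\]
\end{proof}

\subsection{Error analysis of the energy and the density}

\begin{theorem}\label{thm:upper}
Under the assumptions of Theorem \ref{thm:lower},
\[
E_N\le E_{\rm B}+\ell(\sigma)Un,\qquad\ell(\sigma)=15+3\log(1+\sigma).
\]
If $B$ is invariant under a transitive group of permutations of the indices, then $\ell(\sigma)$ can be replaced by $11$.
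\end{theorem}

\begin{proof}
\emph{Step 1: two identities.} Put
\[
\mu=m-\rho,\qquad r_j=\frac{m_j}{\rho_j},\qquad\pi_j=e_j-\frac{Ce_j}{m_j},\qquad
h_j=\frac1{\rho_j}\sum_ic_{ij}(1-e^{x_i-x_j}).
\]
By Lemma \ref{lem:cum}(1), each $\pi_j$ is a probability vector. Let $\omega_{ij}$ be as in Lemma \ref{lem:omega}. At the point with coordinates $z_j=\alpha_je^{x_j}$ we have $(Kz)_j/z_j=h_j$. Hence $\widehat Hp=\widehat Ep$ reads
\begin{equation}\label{id1}
2\widehat E=\tr C+\|\mu\|^2+2h^Tm\qquad\text{for all }x\in\mathbb R^n .
\end{equation}
Introduce the constant coefficient operator $\mathcal W$ and the function $\Xi$ by
\[
\mathcal W=\sum_{k,l}W_{kl}\partial_k\partial_l-\sum_kW_{kk}\partial_k,\qquad
\Xi=\mathcal WF=\tr(WC)-\sum_kW_{kk}m_k .
\]
We have $\mathcal W(fg)=f\mathcal Wg+g\mathcal Wf+2\nabla f^TW\nabla g$ and $\mathcal We^{x_i-x_j}=2e^{x_i-x_j}(e_j-e_i)^TWe_j$. Since $\mathcal Wm_j=\partial_j\Xi$ and $\nabla m_j=Ce_j$, it follows that
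\[
\mathcal W(h_jm_j)=h_j\partial_j\Xi-2r_j\sum_ic_{ij}e^{x_i-x_j}\omega_{ij}.
\]
Applying $\frac12\mathcal W$ to \eqref{id1} therefore gives
\begin{equation}\label{id2}
0=\frac12\sum_j\partial_j^2\Xi+\tr(CWC)+(\mu+h)^T\nabla\Xi-2\sum_{i,j}c_{ij}r_je^{x_i-x_j}\omega_{ij}.
\end{equation}

\emph{Step 2: the choice of $x$.} Consider
\[
\Psi(x)=F(x)-\rho^Tx-\tfrac12\Xi(x).
\]
Minimizing the first two terms is the capacity problem of Gurvits \cite{Gur}. The third term is chosen to eliminate $\nabla\Xi$ from \eqref{id2}. The function $\Psi$ is invariant under translations along $\one$, and $\Xi$ is bounded by Lemma \ref{lem:cum}(1). Every $z_j^N$ occurs in $p$ with a positive coefficient, so
\[
F(x)-\rho^Tx\ge\sum_j\rho_j\big(\max_ix_i-x_j\big)-\text{const}.
\]
Hence $\Psi$ attains its minimum. In the rest of the proof $x$ is any critical point of $\Psi$, so that $\nabla\Xi=2\mu$.

Let $\gamma_{jk}=W_{jj}-2W_{jk}+W_{kk}\ge0$. Writing $W$ as a sum of matrices $vv^T$, we obtain from Lemma \ref{lem:cum}(2) and (3) that
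\begin{equation}\label{WC}
\tr(W\partial_jC)\le\sum_{k\ne j}|C_{jk}|\gamma_{jk},\qquad
\tr(W\partial_j^2C)\ge-2\sum_{k\ne j}|C_{jk}|\gamma_{jk}.
\end{equation}
The first inequality, Lemma \ref{lem:cum}(1) and Lemma \ref{lem:W}(3) give
\[
2\mu_j=\tr(W\partial_jC)+\sum_{k\ne j}|C_{jk}|(W_{kk}-W_{jj})\le2\sum_{k\ne j}|C_{jk}|(W_{kk}-W_{jk})\le\frac23m_j .
\]
Thus
\begin{equation}\label{r}
0<r_j\le\tfrac32 .
\end{equation}

\emph{Step 3: a decomposition.} By \eqref{lap},
\[
\sum_{i,j}c_{ij}r_j\omega_{ij}=\sum_j(Ae_j)^TW(m_je_j-Ce_j)=\tr(WL)+\sum_j\mu_j(WA)_{jj}-\tr(A^TWC).
\]
By the symmetry of $c_{ij}$, we also have $h^T\rho=-\sum_{i,j}c_{ij}(e^{x_i-x_j}-1-x_i+x_j)$. Subtracting \eqref{id2} from \eqref{id1} and using $\nabla\Xi=2\mu$, we find $2\widehat E=\Sigma_1+\Sigma_2+\Sigma_3+\Sigma_4$, where
\begin{align*}
\Sigma_1&=2\tr(WL)+\tr\big((I-A^TW-WA+3W)C\big)-\tr(CWC),\\
\Sigma_2&=-\frac12\sum_j\partial_j^2\Xi-3\tr(WC),\\
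\Sigma_3&=2\sum_j\mu_j(WA)_{jj}-\|\mu\|^2,\\
\Sigma_4&=2\sum_{i,j}c_{ij}\big[r_j\omega_{ij}(e^{x_i-x_j}-1)-(e^{x_i-x_j}-1-x_i+x_j)\big].
\end{align*}

\emph{Step 4: the four estimates.} Let $Q=X+\Theta+\frac32I$. Lemma \ref{lem:W}(1) gives
\[
I-A^TW-WA+3W=QW+WQ,\qquad\tr\big(W(X^2+2L)\big)\le\tr X .
\]
Since $\tr((C-Q)W(C-Q))\ge0$ and $\theta_j\le3$, Lemma \ref{lem:W}(3) and (5) yield
\begin{align*}
\Sigma_1&\le2\tr(WL)+\tr(QWQ)\\
&\le\tr X+\sum_j\big[2(\theta_j+\tfrac32)(WX)_{jj}+(\theta_j+\tfrac32)^2W_{jj}\big]
\le2n\sigma+6n+\tfrac92n+\tfrac{27}4n .
\end{align*}

For $\Sigma_2$, Lemma \ref{lem:W}(4) gives $W_{kk}-W_{jj}=\gamma_{jk}+2(W_{jk}-W_{jj})\le\gamma_{jk}+2/\rho_j$, and the same with $j$ and $k$ exchanged. By $C\one=0$, \eqref{WC} and Lemma \ref{lem:cum}(1),
\[
\partial_j^2\Xi=\tr(W\partial_j^2C)-\sum_{k\ne j}(W_{kk}-W_{jj})\partial_jC_{jk}
\ge-\sum_{k\ne j}|C_{jk}|\Big(3\gamma_{jk}+\frac2{\rho_j}+\frac2{\rho_k}\Big).
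\]
Sum over $j$, using $\sum_{j,k}|C_{jk}|\gamma_{jk}=2\tr(WC)$ and $C_{jj}/\rho_j\le r_j\le\frac32$. This gives $\sum_j\partial_j^2\Xi\ge-6\tr(WC)-6n$, so $\Sigma_2\le3n$.

By Lemma \ref{lem:W}(1) and (3), $2(WA)_{jj}=1-2(WX)_{jj}-2\theta_jW_{jj}\in[-2,1]$. Hence $\Sigma_3\le\sum_j(WA)_{jj}^2\le n$.

Finally, for $|b|\le\frac12$ and all real $t$,
\[
b(e^t-1)-(e^t-1-t)\le-b-\log(1-b)\le b^2 .
\]
By \eqref{r} and Lemma \ref{lem:omega}, this applies to $b=r_j\omega_{ij}$, and
\[
\Sigma_4\le\frac92\sum_{i,j}c_{ij}\omega_{ij}^2\le\frac92\,n\log\big(5+\tfrac43\sigma\big).
\]
Adding the four estimates, we obtain
\[
\widehat E-n\sigma\le n\Big[\frac{85}8+\frac94\log\big(5+\tfrac43\sigma\big)\Big]\le n\,\ell(\sigma).
\]

If $B$ is invariant under a transitive group, then so are $u$, $p$ and $W$, by uniqueness. Then $\nabla\Psi(0)$ is a multiple of $\one$ and is orthogonal to $\one$. So we may take $x=0$, where $\Sigma_4=0$. Since $85/8<11$, the last assertion follows.
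\end{proof}

\begin{theorem}\label{thm:density}
Under the assumptions of Theorem \ref{thm:lower},
\[
\sum_j(\nu_j-Nu_j^2)^2\le(4\ell(\sigma)+1)\,n,\qquad
\Big\|\frac\nu N-u^{[2]}\Big\|_1\le\sqrt{4\ell(\sigma)+1}\;\frac nN .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:lower} with $w=-\frac12(\nu-\rho)$ and take the Rayleigh quotient of $p$. This gives
\[
\widehat E-\frac12\|\nu-\rho\|^2\ge n\sigma-\frac18\sum_j(|\nu_j-\rho_j|+1)^2\ge n\sigma-\frac14\|\nu-\rho\|^2-\frac n4 .
\]
So $\|\nu-\rho\|^2\le4(\widehat E-n\sigma)+n$, and Theorem \ref{thm:upper} gives the first bound. The second follows from the Cauchy-Schwarz inequality.
\end{proof}

\begin{remark}
The elementary gap-free estimate is $0\le\widehat E\le N/2$. It follows from \eqref{square} and the trial polynomial $(u^Tz)^N$; compare \cite[Lemma 1]{GS}. It locates $E_N$ within $UN/2$ and the normalized density within $\sqrt{n/N}$ in the 1-norm. Theorems \ref{thm:lower}--\ref{thm:density} reduce these errors to the orders $Un$ and $n/N$, up to logarithmic factors.
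\end{remark}

\section{The enclosure for an inexact ground state}\label{sec:alg}
In practice $u$ is known only approximately. Every positive unit vector solves \eqref{NEPv} exactly for a modified potential, and the modification is measured by the Noda quotients. This gives the stopping rule in Algorithm \ref{alg}.

\begin{algorithm}[htbp]
\caption{Enclosure of the many-body ground state energy}\label{alg}
\begin{algorithmic}[1]
\State Given $B$, $\beta$ and $N$, set $U=\beta/N$.
\State Run a positivity preserving solver for \eqref{NEPv}, for example one from \cite{HY}. Stop at a unit vector $v>0$ whose quotients $\xi_j=(\mathcal A(v)v)_j/v_j$ satisfy $\max_j\xi_j-\min_j\xi_j\le U$.
\State Set $\widetilde K=\mathcal A(v)-\diag(\xi)$ and $\widetilde J=\widetilde K+2\beta\diag(v^{[2]})$.
\State Compute $\widetilde\sigma$ and $\widetilde E_{\rm B}$ from \eqref{EB}, with $v,\widetilde K,\widetilde J$ in place of $u,K,J$.
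\State Return the interval $\big[\widetilde E_{\rm B}-\frac12Un,\ \widetilde E_{\rm B}+\frac43\ell(\widetilde\sigma)Un\big]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under the assumptions of Theorem \ref{thm:lower}, the interval returned by Algorithm \ref{alg} in exact arithmetic contains $E_N$.
\end{theorem}

\begin{proof}
Let $w_j=\xi_j-\frac12(\max_i\xi_i+\min_i\xi_i)$, so that $|w_j|\le\frac12$. Then $v$ is the positive solution of \eqref{NEPv} for the matrix $B-\diag(w)$, and the associated matrices are $\widetilde K$ and $\widetilde J$. Let $\widehat H_v$ be the operator $\widehat H$ of this problem. By \eqref{square},
\[
H_N=NE(v)-\frac N2+\widehat H_v+\sum_jw_j(D_j-Nv_j^2).
\]
Lemma \ref{lem:lower} gives $E_N\ge\widetilde E_{\rm B}-n/2$. For the upper bound, take the Rayleigh quotient of the ground state of $\widehat H_v$. With $\ell=\ell(\widetilde\sigma)\ge15$, Theorems \ref{thm:upper} and \ref{thm:density} give
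\[
E_N-\widetilde E_{\rm B}\le\ell n+\|w\|\sqrt{(4\ell+1)n}\le\big(\ell+\tfrac12\sqrt{4\ell+1}\big)n\le\tfrac43\ell n .\qedhere
\]
\end{proof}

\begin{remark}
Step 2 terminates for every solver whose normalized iterates converge to $u$. Step 4 needs a Cholesky factorization $\widetilde J=TT^T$ and the eigenvalues of $T^T\widetilde KT$. With dense linear algebra this takes $O(n^3)$ flops at a given working precision.
\end{remark}

\section{Examples}\label{sec:ex}
The examples are analytic. We write $\bar\rho=N/n$ for the mean number of particles per grid point.

\begin{example}\label{ex:hom}
Let $\mathcal L$ be the graph Laplacian of a periodic grid in dimension $d\ge1$, with at least three points in each direction. Let $B=t\mathcal L$ with $t>0$, and let $\epsilon_k$ be the eigenvalues of $B$. Then $u$ is constant and $K=B$. Theorems \ref{thm:lower} and \ref{thm:upper} give
\[
-\frac U8\le\frac{E_N}n-\frac U2\bar\rho(\bar\rho-1)-\frac1{2n}\sum_k\Big(\sqrt{\epsilon_k^2+2U\bar\rho\,\epsilon_k}-\epsilon_k\Big)\le11U .
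\]
This is uniform in the volume, so it persists in the thermodynamic limit. It includes $d=1$, the quasi-condensate case considered in \cite{MC}.
\end{example}

\begin{example}
Let $B=t\mathcal L+\diag(V)$, where $V$ is any potential with $\max_jV_j-\min_jV_j\le U\bar\rho/2$, for instance a random one. We claim that
\begin{equation}\label{sig}
\sigma\ge\frac1{20}\min\Big\{\bar\rho,\ \sqrt{dt\bar\rho/U}\Big\}.
\end{equation}
Consequently $(E_N-E_{\rm B})/(Un\sigma)\to0$ when $\bar\rho\to\infty$ and $t\bar\rho/U\to\infty$, uniformly in the volume and in such $V$.

To prove \eqref{sig}, take $U=1$. Evaluating \eqref{NEPv} at a largest and a smallest entry of $u$ gives $\max_j\rho_j-\min_j\rho_j\le\bar\rho/2$. So $\rho_j\ge\bar\rho/2$ and $u_i/u_j\le\sqrt2$ for all $i,j$. Since $K_{jj}=t\sum_{i\sim j}u_i/u_j$, where $i$ runs over the neighbors of $j$, we get $\tr K\ge2dtn$ and $\|K\|\le5dt$. Put $b=20dt/\bar\rho$, and let $Y$ solve \eqref{ric} with $\Theta=0$. Then $2\|K\|\le b\min_j\rho_j$, so \eqref{ric} gives $\|I-Y\|^2\le b$. The trace of \eqref{ric} and \eqref{trace} now yield
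\[
4dtn\le2\tr K=2\tr\big(K(I-Y)\big)+\tr\big(R(I-Y)^2\big)\le(b+\sqrt b)\,2n\sigma,
\]
which implies \eqref{sig}.
\end{example}

\begin{example}
This example shows sharpness. Let $U=1$ and $B=t(I-\one\one^T/n)$ with $t>0$. Then $K=B$ and
\[
n\sigma=\frac{n-1}2\Big(\sqrt{t^2+2t\bar\rho}-t\Big).
\]
First let $\bar\rho$ be an integer and $t=1/(8\bar\rho)$. The trial polynomial $(z_1\cdots z_n)^{\bar\rho}$ gives $\widehat E\le\bar\rho\tr K=(n-1)/8$, while $n\sigma\to(n-1)/4$ as $\bar\rho\to\infty$. Letting also $n\to\infty$, we see that the constant $1/8$ in Theorem \ref{thm:lower} cannot be decreased.

Next let $n$ be even and let $\bar\rho-\frac12$ be an integer. The operators $D_j$ have integer eigenvalues, so \eqref{square} gives $\widehat E\ge n/8$, while $\sigma\to0$ as $t\to0$. Hence $\ell(\sigma)$ in Theorem \ref{thm:upper} cannot be replaced by a constant smaller than $1/8$, however large $\bar\rho$ is.
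\end{example}

\section{Conclusion}\label{sec:con}
The sign structure that makes the positive solution of \eqref{NEPv} computable also controls its distance from the many-body problem \eqref{BH}. For on-site repulsion and nonpositive hopping entries, the positive eigenvector and the Newton matrix determine the exact ground state energy within $O(U\log(2+N/n))$ per grid point, with no assumption on a spectral gap. They also give the density within $O(\sqrt{\log(2+N/n)})$ particles per grid point in the root mean square. For the energy, it suffices to solve \eqref{NEPv} until the Noda quotients agree within $\beta/N$. The logarithm enters only through Lemma \ref{lem:omega} and is absent when $B$ has a transitive symmetry group. We have not determined whether it can be removed in general.

\end{document}
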